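# One Product Suffices: Proving the ProbeID Probe Budget without Hoeffding's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

ProbeID selects the tool whose responses to $m$ random probes lie nearest to a trusted reference. Its main theorem states that, among $N$ candidates with margin $\gamma$, any budget $m>2\gamma^{-2}\log(2N/\delta)$ gives a correct selection with probability at least $1-\delta$. The existing proofs leave the work to Hoeffding's inequality. We give a complete proof in a few lines. Each wrong candidate is assigned one product of linear factors. Its expectation is at most $(1-\gamma^2)^m$, and it is at least the square root of that number whenever the candidate is selected. The proof needs no confidence radius, moment generating function, Taylor estimate or optimization. It bounds the error by $(N-1)(1-\gamma^2)^{m/2}$, which implies the theorem with its stated constant.

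## 1 Introduction

An agent that chooses tools from an open registry can be misled by a squatter, a tool that copies a trusted description but behaves differently. Chen et al. (2026) propose ProbeID, which sends the same probes to all candidates and compares their answers with a recorded reference. Their Theorem 1 shows that a number of probes logarithmic in the number of candidates is enough.

However, their proof establishes more than selection requires. It estimates every candidate's mean distance from both sides, and it cites Hoeffding's inequality to do so. The shortest earlier proof we know compares each wrong candidate directly with the correct one (Glynn and Juneja, 2015), but it cites the same inequality.

Selection depends only on the sign of a sum of numbers in $[-1,1]$. The relevant threshold is therefore the midpoint of the range, and at the midpoint the identity $(1-\gamma)(1+\gamma)=1-\gamma\cdot\gamma$ replaces the analysis inside Hoeffding's inequality. Its left side is the product of the two extreme values of a factor $1-\gamma X$. Its right side bounds the mean of that factor.

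This paper provides the following.

- A self-contained proof of the probe complexity theorem that uses only concavity of the logarithm, Markov's inequality and independence (Appendix A).
- The same bound in the other cases that the original proof reaches, including sampling without replacement, again with no cited concentration result (Appendix B).
- A comparison with earlier proofs after their citations are expanded (Section 5).

## 2 Related work

**Selection from uniform samples.** The proof of Chen et al. (2026) is the usual uniform convergence argument for a finite class, which also underlies uniform sampling for best-arm identification (Even-Dar et al., 2002). Glynn and Juneja (2015, Section 3) apply Hoeffding's inequality to differences and obtain the budget $2\gamma^{-2}\log((N-1)/\delta)$. We take the use of differences from this literature. Bubeck et al. (2011, Proposition 1) obtain a better exponent from independence between arms, which shared probes do not provide.

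**Proofs of tail bounds.** Mulzer (2018) surveys five proofs of the Chernoff bound. Among them, Impagliazzo and Kabanets (2010) estimate the expectation of a product in two ways and then optimize a parameter. Our proof has the same outline without the last step. The arguments of Steinke and Ullman (2017) and Kuszmaul (2025) lose a constant factor in the exponent, which this theorem cannot afford (Proposition 2).

**Betting and boosting.** A product of linear factors is the wealth of a gambler who stakes a fixed fraction (Kelly, 1956), and it is a standard tool for bounded means (Waudby-Smith and Ramdas, 2024). The closest technique to ours is that of Orabona and Pál (2016, Lemma 7 of the arXiv version) and Orabona and Jun (2021, Proposition 1), who bound log wealth from below by a chord. We borrow that step. The tail bound $(1-\gamma^2)^{m/2}$ is a special case of Theorem 1 of Hoeffding (1963), and the same expression appears in the analysis of AdaBoost (Schapire and Singer, 1999). Our contribution is the short route from these ideas to the theorem, and the tail bound itself is not new.

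## 3 Selection by behavior

### 3.1 Problem setup

We use the model of Chen et al. (2026). A pool holds at most $N=n+k$ candidates, where $n$ counts registered tools and $k$ counts squatters. One candidate is the gold tool $t^\star$. A candidate is *correct* if it is behaviorally equivalent to the gold and *wrong* otherwise.

Each candidate $t$ has a possibly random response $f_t(x)$ to a probe $x$, and $f_{\mathrm{ref}}$ is the reference. Responses pass through a canonicalizer $c$ and are compared by a distance $d_Y\in[0,1]$. For probes $x_1,\dots,x_m$, each with distribution $D$, write

$$
Z_{t,i}=d_Y\big(c(f_t(x_i)),\,c(f_{\mathrm{ref}}(x_i))\big)\in[0,1],
\qquad \mu_t=\mathbb E Z_{t,i}.
$$

The observation on probe $i$ is the vector $(Z_{t,i})_t$. Given the probes, its law depends only on $x_i$. Its coordinates may depend on each other arbitrarily, and $\mu_{t^\star}$ may be positive.

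### 3.2 The nearest-fingerprint rule

The rule returns

$$
\hat c\in\arg\min_t\ \frac1m\sum_{i=1}^m Z_{t,i}.
$$

Ties may be broken in any way, including adversarially.

## 4 Identity guarantee from one product

**Definition 1 (Margin).** The pool has margin $\gamma$ if $\mu_w-\mu_{t^\star}\ge\gamma$ for each wrong candidate $w$.

A pool without wrong candidates cannot produce an error. We therefore assume that one is present, which forces $\gamma\le1$.

**Theorem 1 (Probe complexity; Chen et al., 2026).** *Let a pool of at most $N=n+k$ candidates contain the gold and have margin $\gamma>0$. Let the $m$ probes be i.i.d. from $D$, and let the observations on different probes be independent given the probes. If $\delta\in(0,1)$ and*

$$
m>\frac{2}{\gamma^2}\log\frac{2N}{\delta}, \tag{1}
$$

*then $\hat c$ is correct with probability at least $1-\delta$.*

Appendix A proves this by showing that, for every $m\ge1$,

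$$
\Pr[\hat c\text{ is wrong}]\le(N-1)(1-\gamma^2)^{m/2}. \tag{2}
$$

For a wrong candidate $w$, the proof multiplies the factors $1-\gamma(Z_{w,i}-Z_{t^\star,i})$. Each lies in $[1-\gamma,1+\gamma]$ and has expectation at most $1-\gamma^2$. If $w$ is selected, their arithmetic mean is at least $1$, which forces their geometric mean to be at least $\sqrt{1-\gamma^2}$. Markov's inequality finishes the argument.

**Banks and weaker independence.** Chen et al. note that their bound also holds when probes are drawn without replacement from a recorded bank. Their proof also uses independence only within each candidate's own sequence of distances. The product argument retains both features (Appendix B).

**Proposition 1 (Other sampling conditions).** *Take a pool as in Theorem 1. Let the probes be i.i.d. from $D$, or let them be drawn uniformly without replacement from a fixed bank on which $D$ is uniform. Suppose only that, for each $t$ separately, $Z_{t,1},\dots,Z_{t,m}$ are independent given the probes. Then (2) holds.*

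**The constant.** The shorter proof gives up nothing in the exponent (Appendix C).

**Proposition 2 (Sharpness).** *For each $\gamma\in(0,1)$ there is a pool of two candidates, satisfying the pool and sampling assumptions of Theorem 1, whose error probability is at least $\frac{1-\gamma}{m+1}(1-\gamma^2)^{m/2}$ for all odd $m$. In particular, the leading constant $2$ in (1) cannot be reduced.*

## 5 Comparison with earlier proofs

A fair comparison must include the proof of any cited tail bound. Let $X_1,\dots,X_m\in[-1,1]$ be the differences between a wrong candidate's distances and the gold's. With Hoeffding's proof written out, the argument of Glynn and Juneja reads

$$
\Pr\Big[\sum_i X_i\le0\Big]
\le\big(\mathbb E e^{-\lambda X_1}\big)^m
\le(\cosh\lambda-\gamma\sinh\lambda)^m
\le e^{m(\lambda^2/2-\gamma\lambda)}
\qquad(\lambda>0).
$$

The first step introduces an exponential transform with a free parameter. The second is convexity. The third is the core of Hoeffding's lemma, proved by differentiating $\log(\cosh\lambda-\gamma\sinh\lambda)$ twice, bounding the second derivative and applying Taylor's theorem. A minimization over $\lambda$ follows.

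The third step can be avoided by using the relative entropy form of Hoeffding's bound (Mulzer, 2018, Sections 3.1 and 5.1). One then solves for the exact minimizer, substitutes it and evaluates the resulting entropy. Table 1 includes this variant.

**Table 1. Steps needed once citations are expanded.** Every row also uses independence, one convexity inequality, Markov's inequality and a sum over candidates.

| proof | two-sided radius | second-derivative estimate | exponential moments | parameter optimization |
|---|---|---|---|---|
| Chen et al. (2026) | yes | yes | yes | yes |
| Glynn and Juneja (2015) | no | yes | yes | yes |
| differences with the entropy form | no | no | yes | yes |
| Appendix A | no | no | no | no |

The last two rows are closely related. After a change of variables, our chord inequality is the convexity step above at $\tanh\lambda=\gamma$. The saving comes from starting with the linear factor. Its expectation is read directly from the margin, and the chord is needed only at its midpoint. The parameter $\lambda$, which is minus the slope of that chord, is never introduced or computed.

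## 6 Limitations

The simplification relies on the threshold being the midpoint of the range, so it does not shorten the proof of Hoeffding's inequality at other thresholds. We do not reprove the secondary results in the appendices of Chen et al., such as the calibration of abstention, the variance-aware budget and the minimax lower bound. Proposition 2 concerns this selection rule in the worst case, and its example uses a gold that often departs from the reference. As in the original theorem, the gold must be present and the margin must be positive.

## 7 Conclusion

The ProbeID budget follows from comparing the mean of one product with its value when a wrong tool is selected. This removes the cited concentration inequality while keeping the constant and the scope of the guarantee.

## AI use statement

This paper was written by an AI system. Its proofs use no computation and have not been machine checked.

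## References

- S. Bubeck, R. Munos and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412:1832–1852, 2011.
- G. Chen, S. Zhang, H. He, Q. Lv, Y.-A. Huang and Z.-A. Huang. ProbeID: Verifying MCP tool identity for LLM agents under registry drift. arXiv:2610.33633, 2026.
- E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
- P. Glynn and S. Juneja. Selecting the best system and multi-armed bandits. arXiv:1507.04564, 2015.
- G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1934.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *APPROX-RANDOM*, 617–631, 2010.
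- J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926, 1956.
- W. Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.
- W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.
- F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. arXiv:2110.14099, 2021.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016. arXiv:1602.04128.
- R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336, 1999.
- T. Steinke and J. Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86:1–27, 2024.

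# Appendix

Appendix A is the entire proof of Theorem 1. Appendices B and C prove the two propositions and are not needed for it.

## A Proof of Theorem 1

Fix a wrong candidate $w$. The differences $X_i=Z_{w,i}-Z_{t^\star,i}$ are independent, lie in $[-1,1]$ and have mean at least $\gamma$. Selecting $w$ requires their average $\bar X$ to be at most $0$. If $\gamma=1$, every $X_i$ equals $1$ almost surely and this has probability zero, so let $\gamma<1$. By independence, the positive product

$$
W=\prod_{i=1}^m(1-\gamma X_i)
\qquad\text{satisfies}\qquad
\mathbb E W\le(1-\gamma^2)^m .
$$

On $[-1,1]$ the concave function $\log(1-\gamma x)$ lies above its chord $\ell$, the decreasing affine function with $\ell(\pm1)=\log(1\mp\gamma)$. Hence $\bar X\le0$ implies

$$
\log W\ \ge\ m\,\ell(\bar X)\ \ge\ m\,\ell(0)\ =\ \frac m2\log(1-\gamma^2). \tag{A.1}
$$

Markov's inequality now gives

$$
\Pr[\hat c=w]\ \le\ \frac{\mathbb E W}{(1-\gamma^2)^{m/2}}\ \le\ (1-\gamma^2)^{m/2}.
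$$

Summing over the at most $N-1$ wrong candidates proves (2). The sum is at most $Ne^{-m\gamma^2/2}$, which is below $\delta/2$ under (1). $\qquad\blacksquare$

## B Banks and weaker independence

We prove Proposition 1 by giving each candidate its own product.

**The mean of one product.** Let $h$ be affine and nonnegative on $[0,1]$. We claim that every candidate $t$ satisfies

$$
\mathbb E\prod_{i=1}^m h(Z_{t,i})\le h(\mu_t)^m. \tag{B.1}
$$

Conditioning on the probes turns the left side into $\mathbb E\prod_i y(x_i)$, where $y(x)=\mathbb E[h(Z_{t,1})\mid x_1=x]$ is nonnegative and has mean $h(\mu_t)$ under $D$. For i.i.d. probes, (B.1) is therefore an equality.

For a bank of size $B$, (B.1) is a case of Maclaurin's inequality (Hardy et al., 1934), and we include a proof. Put the bank in uniformly random order, with the probes as its first $m$ entries. Let $Y_1,\dots,Y_B$ be the values of $y$ in that order, and set $P_j=Y_1\cdots Y_j$ and $P_0=1$. For $0\le j<B$ and $1\le r\le B$,

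$$
\mathbb E[P_jY_r]\ge\mathbb E P_{j+1}.
$$

For $r>j$ the two sides are equal by symmetry. For $r\le j$, let $Q$ be the product $P_j$ with the factor $Y_r$ omitted. Exchanging positions $r$ and $j+1$ gives

$$
\mathbb E[P_jY_r]=\mathbb E\Big[Q\,\frac{Y_r^2+Y_{j+1}^2}{2}\Big]\ge\mathbb E[Q\,Y_rY_{j+1}]=\mathbb E P_{j+1}.
$$

Averaging over $r$ yields $h(\mu_t)\,\mathbb E P_j\ge\mathbb E P_{j+1}$, and (B.1) follows by induction.

**Comparing two products.** Fix a wrong $w$. If $\gamma=1$, then $\mu_w=1$ and $\mu_{t^\star}=0$, so $w$ is almost surely not selected. Otherwise set

$$
U=\prod_{i=1}^m\big(1-\gamma(1-2Z_{t^\star,i})\big),
\qquad
V=\prod_{i=1}^m\big(1-\gamma(2Z_{w,i}-1)\big).
$$

By (B.1), $\mathbb EU\le u^m$ and $\mathbb EV\le v^m$, where $u=1-\gamma(1-2\mu_{t^\star})$ and $v=1-\gamma(2\mu_w-1)$. These numbers are positive, and

$$
\sqrt{uv}\le\frac{u+v}2=1-\gamma(\mu_w-\mu_{t^\star})\le1-\gamma^2 .
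$$

If $w$ is selected, the $2m$ numbers $1-2Z_{t^\star,i}$ and $2Z_{w,i}-1$ lie in $[-1,1]$ and have a nonpositive sum. The deterministic inequality (A.1), applied to these $2m$ numbers, gives $UV\ge(1-\gamma^2)^m$. By the Markov and Cauchy–Schwarz inequalities,

$$
(1-\gamma^2)^{m/2}\,\Pr[\hat c=w]\le\mathbb E\sqrt{UV}\le\sqrt{\mathbb EU\,\mathbb EV}\le(1-\gamma^2)^m .
$$

Dividing and summing over $w$ proves (2). $\qquad\blacksquare$

## C Sharpness of the exponent

Proposition 2 follows from the classical biased coin example. Let $A$ be a set of probes of mass $(1-\gamma)/2$. The reference always returns $0$, the gold returns $1$ on $A$ and $0$ elsewhere, and the squatter returns the opposite bit to the gold. Under the $0/1$ distance their means are $(1-\gamma)/2$ and $(1+\gamma)/2$, so the margin is $\gamma$.

Let $m=2r+1$. The squatter is strictly nearer when exactly $r+1$ probes fall in $A$. This event has probability

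$$
\binom mr2^{-m}(1-\gamma)^{r+1}(1+\gamma)^r\ \ge\ \frac{1-\gamma}{m+1}\,(1-\gamma^2)^{m/2},
$$

because $\binom mr$ is a largest one of the $m+1$ binomial coefficients and $r\le m/2$.

Suppose Theorem 1 held with a leading constant $C>0$ in place of $2$. The error on this pool would then be at most $4e^{-m\gamma^2/C}$ for every $m$. Letting $m\to\infty$ through odd values gives $1/C\le-\log(1-\gamma^2)/(2\gamma^2)$, and letting $\gamma\to0$ gives $C\ge2$. $\qquad\blacksquare$
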